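\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}

\begin{document}

\title{An Elementary Proof of the Threshold Theorem for Quickest Detection with Quantum Decision Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Snow, Krishnamurthy and Sadler introduced a quickest detection problem in which the detector sees only the choices of a human, who deliberates according to a Lindblad equation driven by a sensor's posterior. Their main theorem states that the optimal policy has a single threshold. We give a short, self-contained proof based on two observations. First, the human's action probabilities are affine in the posterior. Second, for any affine decision rule the sensor enters the problem only through its minimum mean-square error, which is concave in the prior. The proof does not solve the Lindblad equation, and it covers every sensor, every finite action set and all psychological parameters. It also closes a gap: the original argument deduces concavity of the value function from continuity of the decision rule, and we show by example that continuity is not enough.
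\end{abstract}

\begin{IEEEkeywords}
Quickest Change Detection, Quantum Decision Making, Threshold Policy, Minimum Mean-Square Error
\end{IEEEkeywords}

\section{Introduction}

In this paper we give an elementary proof of the main structural result of Snow, Krishnamurthy and Sadler \cite[Theorem~1]{SKS}. The result concerns a detector that watches the actions of a quantum decision maker. It says that the detector should announce a change exactly when the posterior probability of change reaches a fixed level.

\emph{Remark}. No quantum theory is needed to follow the proof. For our purposes the decision maker is a linear differential equation for a matrix.

\subsection{Change Detection from Human Decisions}

A hidden state changes at a geometric time. In each period a sensor combines a noisy measurement with the detector's current belief and reports the resulting posterior to a human. The human chooses an action at random, with probabilities that depend on the report. The detector sees the action, updates its belief, and either stops or continues.

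The difficulty is the feedback in this loop. Because the sensor uses the detector's belief as its prior, the likelihood of an action depends on that belief. The usual proof that the value function is concave requires a likelihood that does not.

\subsection{Context and Literature}

\subsubsection{Threshold Policies}
For directly observed measurements the threshold theorem is due to Shiryaev \cite{Shiryaev}. The standard method carries concavity through value iteration and concludes that the stopping set is convex \cite{Lovejoy,KBook}. We use this outer scheme, as does \cite{SKS}. With belief-dependent likelihoods the conclusion can fail: Krishnamurthy found multiple thresholds for social learners \cite{KSocial} and for anticipatory agents \cite{KAnt}.

\subsubsection{Quantum Decision Makers}
The decision model is that of Mart\'inez-Mart\'inez and S\'anchez-Burillo \cite{MS}, in the belief-dependent form given in \cite{SKS}. Related work treats control of such a decision maker \cite{SJK} and hypothesis testing under quantum prospect theory \cite{HZ}.

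The only earlier argument for the threshold theorem that we know is \cite[Appendix~A-A]{SKS}; all our references are to the arXiv version. It solves the vectorized Lindblad equation by a matrix exponential, passes continuity in the belief to the steady state, and infers from this continuity that value iteration preserves concavity. The last inference is not valid, as Section~\ref{sec:example} shows. A proof must use some further property of the model.

\subsubsection{Tools}
Besides Jensen's inequality we borrow two elementary facts. The perspective of a concave function is concave \cite[Sec.~3.2.6]{BV}. The minimum mean-square error (MMSE) is concave in the underlying distribution, as shown by Wu and Verd\'u \cite{WV}; we repeat the one-line reason where it is used. Our comparisons between more and less informative observations follow the idea of Blackwell \cite{Blackwell}.

\subsection{Main Results and Outline}

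Sections~\ref{sec:model} and~\ref{sec:qcd} define the decision maker and the detector. Section~\ref{sec:structure} states the following results, which are proved in the Appendix.
\begin{enumerate}
\item \emph{The decision rule is affine} (Lemma~\ref{lem:affine}): This follows by adding the two diagonal blocks of the Lindblad equation. It reduces the quantum model to two fixed probability vectors, so the matrix exponential and the continuity analysis of the steady state are not needed.
\item \emph{Affine rules preserve concavity} (Lemma~\ref{lem:concave}): The sensor reduces to one scalar function, its MMSE. Concavity of this function takes care of the feedback.
\item \emph{The optimal policy has one threshold} (Theorem~\ref{thm:threshold}): This is \cite[Theorem~1]{SKS}, with no added hypothesis.
\end{enumerate}
We also record a direct proof of the companion lower bound \cite[Theorem~2]{SKS}. Neither that bound nor the example in Section~\ref{sec:example} is used to prove Theorem~\ref{thm:threshold}.

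\section{Quantum Model of the Decision Maker}
\label{sec:model}

This section restates the model of \cite[Sec.~II]{SKS} in coordinates.

\subsection{Psychological State and Lindbladian}

The states of nature are $x\in\{1,2\}$ and the actions are $a\in\{1,\dots,A\}$. The human is told a probability $\eta\in[0,1]$ that $x=1$. We write $\eta(1)=\eta$ and $\eta(2)=1-\eta$. The psychological parameters are $\alpha,\phi\in[0,1]$ and $\lambda\ge0$. A utility $u$ determines the probability vectors
\[
w_x(a)=\frac{u(a|x)^\lambda}{\sum_b u(b|x)^\lambda},\qquad x=1,2.
\]

The psychological state $\rho_t$ is a density matrix (positive semidefinite, with trace one) indexed by the pairs $(x,a)$. It starts at a fixed $\rho_0$ and obeys
\begin{multline}
\label{eq:lindblad}
\dot\rho=-i(1-\alpha)[H,\rho]\\
+\alpha\sum_{j,k}\gamma_{jk}\Big(L_{jk}\rho L_{jk}^\dagger-\tfrac12\{L_{jk}^\dagger L_{jk},\rho\}\Big).
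\end{multline}
Brackets and braces denote the commutator and anticommutator, and $L_{jk}=|j\rangle\langle k|$ is a matrix unit. The Hamiltonian is $H=\operatorname{diag}(H_0,H_0)$, where $H_0$ is the $A\times A$ matrix of ones. The rates are
\begin{equation}
\label{eq:rates}
\gamma_{(x,a),(z,b)}=(1-\phi)\,\delta_{xz}\,w_x(a)+\phi\,\eta(x)\,\delta_{ab}.
\end{equation}
These are the entries of the cognitive matrix $(1-\phi)\Pi^T+\phi B^T$ of \cite[eq.~(3) and Sec.~V-A]{SKS}.

\subsection{Decision Rule}

After deliberating for time $t$, the human gives action $a$ the probability
\[
\Gamma^\eta(a,t)=\sum_x(\rho_t)_{(x,a),(x,a)}.
\]
The action is drawn from the steady-state distribution
\[
\Gamma^\eta(a)=\lim_{t\to\infty}\Gamma^\eta(a,t).
\]
As in \cite{SKS}, the existence of this limit is part of the model. We call $\eta\mapsto\Gamma^\eta$ the \emph{decision rule}. Our proof applies equally if deliberation ends at a fixed finite time.

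\section{Quickest Detection from the Observed Actions}
\label{sec:qcd}

State $1$ (changed) is absorbing. State $2$ (unchanged) persists in each period with probability $p\in[0,1)$. Let $\tau^0=\inf\{n:x_n=1\}$ and $\pi=\PR(x_0=1)$. Given $d>0$ and $f\ge0$, the detector chooses a stopping time $\tau$ of the action sequence to minimize
\begin{equation}
\label{eq:cost}
J_\tau(\pi)=d\,\EX[(\tau-\tau^0)^+]+f\,\PR(\tau<\tau^0).
\end{equation}
The value function is $\V(\pi)=\inf_\tau J_\tau(\pi)$.

\subsection{Detection Protocol}
\label{sec:protocol}

The public belief is $\pi_n=\PR(x_n=1\mid a_1,\dots,a_n)$, with $\pi_0=\pi$. Put $\bar q(\pi)=1-p+p\pi$. Conditionally on the past actions, period $n$ runs as follows, with $q=\bar q(\pi_{n-1})$.
\begin{enumerate}
\item The state $x$ equals $1$ with probability $q$.
\item The sensor draws $y$ from a fixed density $B_{x,y}$ on an arbitrary observation space $\mathcal Y$. It reports $\eta=\PR_q(x=1\mid y)$.
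\item The human draws $a$ from $\Gamma^\eta$.
\item The detector sets $\pi_n=\PR_q(x=1\mid a)$, and then stops (decision $1$) or continues (decision $2$).
\end{enumerate}
Here $\PR_q$ is the law of $(x,y,a)$ in this one-period experiment, which is defined for every $q\in[0,1]$. For $W:[0,1]\to\mathbb R$, the expected value of $W$ at the updated belief is
\begin{equation}
\label{eq:G}
G_W(q)=\sum_a \PR_q(a)\,W\big(\PR_q(x=1\mid a)\big).
\end{equation}
Terms of zero weight are omitted throughout.

\subsection{Optimal Policy}

We recall the standard dynamic programming formulation, with its justification. Conditioning on the actions turns \eqref{eq:cost} into a cost $d\pi_n$ for each period of continuation and a cost $f(1-\pi_\tau)$ on stopping. By backward induction, the least cost $\V_k$ among rules with $\tau\le k$ satisfies
\begin{equation}
\label{eq:vi}
\begin{split}
\V_0(\pi)&=f(1-\pi),\\
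\V_{k+1}(\pi)&=\min\{f(1-\pi),\ d\pi+G_{\V_k}(\bar q(\pi))\}.
\end{split}
\end{equation}
Replacing any $\tau$ by $\min(\tau,k)$ adds no delay, and adds at most $\PR(\tau^0>k)\le p^k$ to the false alarm probability. Hence $0\le\V_k-\V\le fp^k$. Letting $k\to\infty$ gives Bellman's equation $\V(\pi)=\min\{Q(\pi,1),Q(\pi,2)\}$, where
\[
Q(\pi,1)=f(1-\pi),\qquad Q(\pi,2)=d\pi+G_{\V}(\bar q(\pi)).
\]
As in \cite{SKS}, the policy $\mu^*$ stops on the set
\[
\mathcal S=\{\pi:Q(\pi,1)\le Q(\pi,2)\}
\]
and continues elsewhere. This policy is optimal. Indeed, since $\V\ge0$, iterating Bellman's equation shows that its expected cost over the first $k$ periods is at most $\V(\pi)$ for every $k$.

\section{Structure of the Optimal Detector}
\label{sec:structure}

\subsection{Threshold Form of the Optimal Policy}

The first lemma is all that we need from the quantum model.

\begin{lemma}
\label{lem:affine}
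There are probability vectors $g_1,g_2$ on the actions such that
\begin{equation}
\label{eq:affine}
\Gamma^\eta=\eta\,g_1+(1-\eta)\,g_2\qquad\text{for all }\eta\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:affine}.
\end{proof}

In words, the human acts as if drawing a state $z$ from the reported posterior and then an action from $g_z$.\footnote{Thus, at fixed $(\alpha,\lambda,\phi)$ and $\rho_0$, the decision rule obeys the law of total probability. The sure-thing violation in \cite[Fig.~3]{SKS} is a different comparison, in which $\phi$ varies while the two reference probabilities stay fixed.}

\begin{lemma}
\label{lem:concave}
For any sensor and any decision rule of the form \eqref{eq:affine}, if $W$ is concave on $[0,1]$ then so is $G_W$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:concave}.
\end{proof}

\begin{theorem}
\label{thm:threshold}
For the protocol of Section~\ref{sec:protocol}, the value function $\V$ is concave, and there is a $\pi'\in[0,1]$ such that
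\[
\mu^*(\pi)=\begin{cases}2,&\pi<\pi',\\ 1,&\pi\ge\pi'.\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:threshold}.
\end{proof}

In \cite{SKS} the detector may compute its filter and policy from estimated parameters, or from an average over a distribution of parameters. This replaces $\Gamma^\eta$ by the estimated or averaged rule. Both still have the form \eqref{eq:affine}, so the resulting policy also has a single threshold.

\subsection{Comparison with the Classical Detector}

Let $\underline{\V}(\pi)$ be the infimum of \eqref{eq:cost} over stopping times of the measurements $y_1,y_2,\dots$. The following bound is \cite[Theorem~2]{SKS}. The usual simulation argument for Blackwell dominance proves it without concavity or induction.

\begin{theorem}
\label{thm:lower}
For every $\pi\in[0,1]$, $\underline{\V}(\pi)\le\V(\pi)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lower}.
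\end{proof}

\section{Numerical Example: Continuity Is Not Enough}
\label{sec:example}

This example shows that Lemma~\ref{lem:affine} cannot be replaced by continuity, or even smoothness, of the decision rule. Take $p=1/2$, $d=f=1$, two actions, and a binary sensor that reports each state correctly with probability $0.95$. In place of the Lindbladian rule, let $\Gamma^\eta(1)$ be a smooth $[0,1]$-valued function of $\eta$ that equals $1$ on $[0.1,0.2]$ and vanishes outside $(0.098,0.3)$. The action likelihoods are then continuous in the public belief.

Stopping now, or after one period, gives
\begin{equation}
\label{eq:bounds}
\V(\pi)\le\min\{1-\pi,\ (1+\pi)/2\}.
\end{equation}
For $\pi\ge1/2$ we have $Q(\pi,2)\ge\pi\ge1-\pi$, so the detector stops and $\V(\pi)=1-\pi$.

At $\pi=0.34$ we have $q=0.67$. The two possible reports are $0.0335/0.347<0.098$ and $0.6365/0.653>0.3$. Both lead to action $2$, so the action carries no information and
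\[
Q(\pi,2)=0.34+\V(0.67)=0.67>0.66=Q(\pi,1).
\]

At $\pi=0.36$ we have $q=0.68$. The reports are $0.034/0.338\in[0.1,0.2]$ and $0.646/0.662>0.3$, with probabilities $0.338$ and $0.662$. Now the action reveals the report, and \eqref{eq:bounds} gives
\begin{align*}
Q(\pi,2)&\le0.36+\tfrac12(0.338+0.034)+(0.662-0.646)\\
&=0.562<0.64=Q(\pi,1).
\end{align*}

The optimal detector therefore stops at $0.34$, continues at $0.36$ and stops at $0.5$. Its policy has more than one threshold, and its value function is not concave.

\section{Conclusion}

The threshold theorem of \cite{SKS} holds because the Lindbladian decision rule is affine in the reported belief and the sensor's MMSE is concave in the prior. The proof uses the fact that the two blocks of $H$ are equal, but not their particular entries. We have not considered Hamiltonians with unequal blocks, or ones that couple the two states of nature. Those variants would need a separate argument.

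\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:affine}}
\label{pf:affine}

\begin{proof}
By \eqref{eq:rates}, $\sum_j\gamma_{jk}=1$ for every $k$. So the sum in \eqref{eq:lindblad} equals $\sum_{j,k}\gamma_{jk}\rho_{kk}|j\rangle\langle j|-\rho$.

Let $\rho^1,\rho^2$ be the two $A\times A$ diagonal blocks of $\rho$. Put $m_x=\Tr\rho^x$, $S=\rho^1+\rho^2$ and $D_x=\operatorname{diag}(w_x)$, and write $\Diag S$ for the diagonal part of $S$. Block $x$ of \eqref{eq:lindblad} reads
\begin{multline*}
\dot\rho^x=-i(1-\alpha)[H_0,\rho^x]\\
+\alpha\big((1-\phi)m_xD_x+\phi\,\eta(x)\Diag S-\rho^x\big).
\end{multline*}
Take its trace and, separately, sum it over $x$. Since $\Tr S=\Tr D_x=\eta(1)+\eta(2)=1$, we obtain
\begin{align*}
\dot m_x&=\alpha\phi\,(\eta(x)-m_x),\\
\dot S&=-i(1-\alpha)[H_0,S]\\
&\quad+\alpha\Big((1-\phi)\sum_xm_xD_x+\phi\Diag S-S\Big).
\end{align*}
This is a linear system for $(m_1,m_2,S)$ with a fixed initial value, and $\eta$ appears only in the additive terms $\alpha\phi\,\eta(x)$. Its solution is therefore affine in $\eta$. As $\Gamma^\eta(a,t)=S_{aa}(t)$, this gives
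\[
\Gamma^\eta(a,t)=\eta\,\Gamma^1(a,t)+(1-\eta)\,\Gamma^0(a,t).
\]
Let $t\to\infty$ and take $g_1=\Gamma^1$, $g_2=\Gamma^0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:concave}}
\label{pf:concave}

\begin{proof}
Let $h(q)=\EX_q[\eta(1-\eta)]$. This is the MMSE for estimating the indicator of $\{x=1\}$ from $y$, so
\begin{multline*}
h(q)=\min_{\psi:\mathcal Y\to[0,1]}\big\{q\,\EX[(1-\psi(y))^2\mid x=1]\\
+(1-q)\,\EX[\psi(y)^2\mid x=2]\big\}.
\end{multline*}
As a minimum of affine functions, $h$ is concave. The choice $\psi\equiv q$ shows that $h(q)\le q(1-q)$.

On the convex set $K=\{(q,s):0\le s\le q(1-q)\}$ define
\begin{align*}
\sigma_a&=q\,g_1(a)+(1-q)\,g_2(a),\\
\nu_a&=(q-s)\,g_1(a)+s\,g_2(a),\\
F(q,s)&=\sum_a\sigma_a\,W(\nu_a/\sigma_a).
\end{align*}
Here $0\le\nu_a\le\sigma_a$, because $0\le s\le\min(q,1-q)$. Since $\EX_q\eta=q$ and $\EX_q\eta^2=q-h(q)$, equation \eqref{eq:affine} gives, at $s=h(q)$,
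\begin{align*}
\PR_q(a)&=\EX_q[\Gamma^\eta(a)]=\sigma_a,\\
\PR_q(x=1,a)&=\EX_q[\eta\,\Gamma^\eta(a)]=\nu_a.
\end{align*}
Thus $G_W(q)=F(q,h(q))$. The function $F$ has two properties.

\emph{(i) $F$ is concave on $K$.} The perspective $\sigma W(\nu/\sigma)$, taken to be $0$ at the origin, is concave on $\{0\le\nu\le\sigma\}$, and each pair $(\nu_a,\sigma_a)$ is affine in $(q,s)$.

\emph{(ii) $F$ is nondecreasing in $s$.} Since $\sum_a\sigma_a=1$ and $\sum_a\nu_a=q$, Jensen's inequality gives $F(q,s)\le W(q)$. Equality holds at $s=q(1-q)$, where $\nu_a=q\sigma_a$. A concave function that attains its maximum at the right endpoint of an interval is nondecreasing on that interval.

Now let $\theta\in[0,1]$, $q=\theta q_1+(1-\theta)q_2$ and $s=\theta h(q_1)+(1-\theta)h(q_2)$. Then $0\le s\le h(q)$, so (ii) and then (i) give
\[
G_W(q)\ge F(q,s)\ge\theta\,G_W(q_1)+(1-\theta)\,G_W(q_2).\qedhere
\]
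\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{pf:threshold}

\begin{proof}
The map $\bar q$ is affine, and a minimum of concave functions is concave. By \eqref{eq:vi} and the two lemmas, every $\V_k$ is concave. Hence so are the limit $\V$ and, by Lemma~\ref{lem:concave} again,
\[
\Delta(\pi)=Q(\pi,2)-Q(\pi,1)=d\pi+G_{\V}(\bar q(\pi))-f(1-\pi).
\]
Since $\Delta(1)\ge d>0$, the set $\mathcal S=\{\Delta\ge0\}$ is an interval containing $1$.

To see that $\mathcal S$ contains its left endpoint $\pi'$, it suffices that $\Delta$ be continuous on $[0,1)$. If $p=0$, this holds because $\bar q$ is constant. If $p>0$, then $\bar q$ maps $[0,1)$ into $(0,1)$, where the concave function $G_{\V}$ is continuous. Thus $\mathcal S=[\pi',1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}

\begin{proof}
An observer of $y_1,y_2,\dots$ can run the protocol itself, drawing the actions with an independent sequence $U$ of uniform random variables. Applying $\mu^*$ to the simulated beliefs costs $\V(\pi)$. For each fixed value of $U$ this procedure is a stopping time of the measurements, and so costs at least $\underline{\V}(\pi)$. Averaging over $U$ proves the claim.
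\end{proof}

\end{document}
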